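\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\nf}{\Gamma^{\mathrm{nf}}}
\newcommand{\gn}{\mathrm{gn}}
\newcommand{\Src}{\mathrm{Src}}

\title{Term Coding by Width:\\ A Short Proof of the Guessing-Number Sandwich Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite system $\Gamma$ of term equations, let $S_n(\Gamma)$ be the largest number of solutions in an
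$n$-element algebra. Riis attached to $\Gamma$ a guessing game with $k$ labels, whose optimum with $m$ colours is
$W_m$. He proved that $W_{\lfloor n/k\rfloor}\le S_n(\Gamma)\le W_n$ for $n\ge k$, and that $\log_nS_n(\Gamma)$
tends to the guessing number of the game. We derive both statements from one exact description of the game:
$W_m$ is the largest size of a set of solutions of $\Gamma$, in any finite algebra, on which each subterm takes at
most $m$ values, and $km$ elements suffice to attain it. The proof is self-contained. It needs neither
diversification nor a prior convergence theorem for guessing numbers. We also show that
$S_n(\Gamma)\ge(2k)^{-k}W_n$ for $n\ge k$, and that for $k\ge3$ the divisor $k$ in the sandwich cannot in general
be lowered below $k-1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{From alphabet size to width}

Term Coding asks how many assignments can satisfy a finite system $\Gamma$ of equations when its operations may be
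chosen freely on an $n$-element alphabet. Call this maximum $S_n(\Gamma)$. The main theorem of
Riis~\cite[Theorem~6.2 and Corollary~6.3]{Rii26a} compares it with the optimum $W_m$ of a guessing game on $k$
labels, read off from a normal form of $\Gamma$:
\begin{equation}\label{eq:main}
  W_{\lfloor n/k\rfloor}\le S_n(\Gamma)\le W_n\quad(n\ge k),
  \qquad
  \lim_{n\to\infty}\log_nS_n(\Gamma)=\sup_{q\ge2}\log_qW_q .
\end{equation}

On its face the game is a different problem from $\Gamma$, since two occurrences of one symbol may follow
unrelated rules. Our starting point is that it is the same problem with a different measure of size. Define the
\emph{width} of a set of solutions to be the largest number of values that any one variable or subterm takes on
it. Then
\[
  W_m=\text{the largest size of a set of solutions of $\Gamma$ of width at most $m$,}
\]
where the finite alphabet and the operations are unrestricted.

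This identity accounts for every part of \eqref{eq:main}. An alphabet of size $n$ forces width at most $n$. A set
of width $m$ needs at most $km$ elements, because the subterms have at most $k$ different ranges on it. Finally,
size and width are both multiplicative under direct powers, which gives the limit.

\subsection{A first example}

Take $\Gamma=\{f(x,y)=x,\ f(y,x)=x\}$. For $a\ne b$ the pairs $(a,b)$ and $(b,a)$ cannot both be solutions, so
$S_n(\Gamma)=n(n+1)/2$, attained by $f=\min$. The game has two players, each of whom sees $x$ and $y$ and must
name $x$. Hence $W_m=m^2$. This larger number also counts solutions of $\Gamma$ itself: with $f=\min$ on
$\{1,\dots,2m\}$, the $m^2$ pairs with $x\le m<y$ form a set of solutions of width $m$.

\subsection{Scope}

We prove \eqref{eq:main} under the hypotheses of \cite{Rii26a}, with the same game and the same $k$. Thus $\Gamma$
is any finite single-sorted system of equations in at least one variable. Constants, repeated arguments and
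equations between variables are allowed, and none needs a separate case. The version for ordinary digraphs is
included. No cited result is used in the proofs.

\subsection{Relation to prior work and precise contribution}

The proof in \cite{Rii26a} transforms $\Gamma$ four times: it flattens terms, quotients equalities, removes
collisions and diversifies symbols. Solutions are tracked through each step (Proposition~3.2 and Lemmas~3.5, 3.6
and~4.5 there). Interpretations of the last system are then translated into strategies and back (Propositions~5.8
and~5.10). The exponent also uses monotonicity, products of strategies and convergence of guessing numbers
(Proposition~5.5 and Theorem~5.6). The later account \cite[Sections~3--4]{Rii26b} follows the same reduction.

Our contribution is the width identity (Lemma~\ref{lem:width}), which to our knowledge has not been stated before,
and its use in place of that chain. Only solutions of the original system are counted, and only the original
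symbols are interpreted. No strategy is transported between alphabets or multiplied with another. The convergence
of $\log_nW_n$ comes out at the end, together with that of $\log_nS_n(\Gamma)$.

The individual devices are older. The equivalence relation of Section~\ref{subsec:nf} is the standard congruence
closure \cite{Sho78,NO80}. Describing winning sets by a condition on pairs of configurations is due, for ordinary
digraphs, to Gadouleau and Riis \cite[Theorem~1]{GR11}. We keep from \cite[Lemma~4.5]{Rii26a} the idea of giving
each label its own part of the alphabet, which goes back to the dynamic routing of Riis and Gadouleau \cite{RG19}.
Passing to powers to obtain a limit is the usual Fekete argument, used for guessing numbers in
\cite{CM11,Rii26a}. A reduction much like that of \cite{Rii26a} occurs in the size bounds for database queries of
Gottlob, Lee, Valiant and Valiant \cite{GLVV12}.

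\subsection{Organisation}

Section~\ref{sec:tc} defines the objects in \eqref{eq:main}. Sections~\ref{sec:width} and~\ref{sec:sandwich}
contain the whole proof. Section~\ref{sec:applications} adds two short complements, on which the proof does not
depend.

\section{Term Coding instances and their games}
\label{sec:tc}

\subsection{Interpretations and codes}

Let $X$ be a finite nonempty set of variables, and let $\Gamma$ be a finite set of equations $s=t$ between terms
over $X$ in a finite signature. Constants are symbols of arity $0$. An \emph{interpretation} $\I$ on a finite
nonempty alphabet $A$ gives each $r$-ary symbol $f$ a map $f^{\I}:A^r\to A$. Write $u^{\I}(a)$ for the value of
the term $u$ at $a\in A^X$, and put
\[
  S_{\I}(\Gamma):=\{a\in A^X: s^{\I}(a)=t^{\I}(a)\text{ for each equation $s=t$ of }\Gamma\},
  \qquad
  S_n(\Gamma):=\max_{\I:\,|A|=n}|S_{\I}(\Gamma)| .
\]

\subsection{Normal form}
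\label{subsec:nf}

Let $T$ consist of $X$ and all subterms of the two sides of the equations, including the sides themselves. Call an
equivalence relation on $T$ \emph{closed} if
\begin{enumerate}[label=(\roman*)]
\item it relates the two sides of each equation of $\Gamma$, and
\item it relates $f(u_1,\dots,u_r)\in T$ to $f(u'_1,\dots,u'_r)\in T$ whenever it relates each $u_i$ to $u'_i$.
\end{enumerate}
The intersection $\sim$ of all closed relations is closed. Write $[u]$ for the class of $u$, and put
\[
  V:=T/{\sim},\qquad k:=|V| .
\]

\begin{definition}[Normal form]
\label{def:nf}
The \emph{normal form} $\nf$ has variable set $V$ and consists of the equations
\[
  f([u_1],\dots,[u_r])=[u]\qquad\text{for }u=f(u_1,\dots,u_r)\in T,
\]
each counted once. By (ii), an equation of $\nf$ is determined by its left-hand side.
\end{definition}

\subsection{Guessing games}

\begin{definition}[The labelled game of $\Gamma$]
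\label{def:game}
Let $B$ be a set of $m\ge1$ colours. A \emph{configuration} is a map $c:V\to B$. Each equation
$f(p_1,\dots,p_r)=p$ of $\nf$ is a player, who sees the restriction of $c$ to $\{p_1,\dots,p_r\}$ and must guess
$c(p)$. A \emph{strategy} fixes each player's guess as a function of what that player sees, and $c$ \emph{wins} if
all guesses are right. Let $W_m$ be the largest number of winning configurations of a strategy. The
\emph{guessing number} is
\[
  \alpha(\Gamma):=\sup_{q\ge2}\log_qW_q .
\]
\end{definition}

A constant configuration wins if every player always names its colour. So $1\le W_m\le m^k$ and
$0\le\alpha(\Gamma)\le k$.

\begin{remark}[Agreement with the original definitions]
The procedure of \cite{Rii26a} starts with one variable for each member of $T$. It merges the two sides of each
equation of $\Gamma$, and then repeatedly merges the outputs of equations with equal left-hand sides. Every merger
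is forced by (i) or (ii), and the final relation is closed, so that relation is $\sim$. The normal form and $k$
are therefore those of Definition~\ref{def:nf}. In the labelled dependency graph of
\cite[Definition~5.9]{Rii26a}, the labels are the members of $V$ and the non-source vertices are our players. The
source vertices only display colours to them. Thus the game is the same too.
\end{remark}

\section{Guessing games and solutions of bounded width}
\label{sec:width}

\begin{definition}[Width]
For $C\subseteq S_{\I}(\Gamma)$ and $u\in T$, put $u(C):=\{u^{\I}(a):a\in C\}$. The \emph{width} of $C$ is
$\max_{u\in T}|u(C)|$.
\end{definition}

We compare solutions with winning configurations by listing each of them as the rows of a table.

\begin{definition}[Tables]
An \emph{$m$-table} is a set of functions on $V$, viewed as rows with columns indexed by $V$, such that each
column has at most $m$ distinct entries and, for each equation $f(p_1,\dots,p_r)=p$ of $\nf$,
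\begin{equation}\label{eq:fd}
  \text{two rows that agree in columns $p_1,\dots,p_r$ also agree in column $p$.}
\end{equation}
\end{definition}

These conditions never compare entries of different columns. We may therefore rename the entries injectively in
each column separately. If all columns use the same $m$ names, the rows are winning configurations. If the columns
use disjoint sets of names, the rows are solutions.

\begin{lemma}[Width identity]
\label{lem:width}
Let $m\ge1$. Under any interpretation, a set of solutions of $\Gamma$ of width at most $m$ has at most $W_m$
members. On every alphabet with at least $km$ elements, some interpretation has such a set with exactly $W_m$
members.
\end{lemma}

\begin{proof}
The winning configurations of a strategy with $m$ colours form an $m$-table. Conversely, rename the entries of an
$m$-table so that they lie in $B$. Let each player answer according to a row that matches what the player sees,
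and arbitrarily if there is none. By \eqref{eq:fd}, every row wins. So $W_m$ is the largest number of rows in an
$m$-table.

\smallskip
\noindent\emph{From solutions to rows.}
For a solution $a$, the equivalence relation $u^{\I}(a)=w^{\I}(a)$ on $T$ is closed, so it contains $\sim$. Hence
$[u]\mapsto u^{\I}(a)$ is a well-defined row. It determines $a$, because $X\subseteq T$. These rows satisfy
\eqref{eq:fd}, since the entry at $p$ is $f^{\I}$ of the entries at $p_1,\dots,p_r$. A set $C$ of width at most
$m$ thus gives an $m$-table with $|C|$ rows, and $|C|\le W_m$.

\smallskip
\noindent\emph{From rows to solutions.}
Let $|A|\ge km$. Take an $m$-table with $W_m$ rows, and rename its entries so that the $k$ columns use pairwise
disjoint subsets of $A$. For every row $c$ and every equation $f(p_1,\dots,p_r)=p$ of $\nf$, set
\begin{equation}\label{eq:readoff}
  f^{\I}\bigl(c(p_1),\dots,c(p_r)\bigr):=c(p).
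\end{equation}
There is no conflict. The arguments reveal their columns $p_1,\dots,p_r$; these and $f$ determine $p$; and then
the arguments determine $c(p)$ by \eqref{eq:fd}. Choose all other values of the operations arbitrarily.

Given a row $c$, put $a(x):=c([x])$ for $x\in X$. Then $u^{\I}(a)=c([u])$ for all $u\in T$, by induction on $u$
with \eqref{eq:readoff} as the inductive step. By (i), $a$ is a solution, and its row is $c$. The $W_m$ solutions
obtained in this way are therefore distinct and form a set of width at most $m$.
\end{proof}

\section{The guessing-number sandwich theorem}
\label{sec:sandwich}

\begin{theorem}[Sandwich theorem, labelled form]
\label{thm:sandwich}
Let $\Gamma$ be a finite system of term equations whose normal form has $k$ variables. For every $n\ge k$,
\[
  W_{\lfloor n/k\rfloor}\ \le\ S_n(\Gamma)\ \le\ W_n .
\]
\end{theorem}

\begin{proof}
On an $n$-element alphabet the set of all solutions has width at most $n$, so the first part of
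Lemma~\ref{lem:width} gives the upper bound. The second part, with $m=\lfloor n/k\rfloor$, gives the lower bound.
\end{proof}

\begin{corollary}[The exponent]
\label{cor:exponent}
As $n\to\infty$, both $\log_nS_n(\Gamma)$ and $\log_nW_n$ tend to $\alpha(\Gamma)$.
\end{corollary}

\begin{proof}
Fix $q\ge2$ and put $\gamma:=\log_qW_q\ge0$. By Lemma~\ref{lem:width}, some interpretation on an alphabet $A$ has
a set $C$ of $q^{\gamma}$ solutions of width at most $q$. Let the operations act coordinatewise on $A^{\ell}$.
Terms are then evaluated coordinatewise, so $C^{\ell}$ is a set of $q^{\ell\gamma}$ solutions of width at most
$q^{\ell}$. Given $n\ge kq$, choose $\ell\ge1$ with $kq^{\ell}\le n<kq^{\ell+1}$. The two parts of the lemma give
\[
  \Bigl(\frac{n}{kq}\Bigr)^{\gamma}\ \le\ q^{\ell\gamma}\ \le\ W_{q^{\ell}}\ \le\ S_n(\Gamma)\ \le\ W_n\ \le\
  n^{\alpha(\Gamma)},
\]
the last step being the definition of $\alpha(\Gamma)$. Hence both sequences are at most $\alpha(\Gamma)$ and have
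lower limit at least $\gamma$. Take the supremum over $q$.
\end{proof}

\begin{remark}[The functional case]
Suppose that each $p\in V$ is the right-hand side of at most one equation of $\nf$. Let $\Src$ be the set of those
$p$ that are the right-hand side of none. Let $G_\Gamma$ be the digraph on $V$ with edges $p_i\to p$ for each
equation $f(p_1,\dots,p_r)=p$. The players now correspond to the vertices outside $\Src$. Each sees exactly its
in-neighbours and guesses its own colour. Definition~\ref{def:game} is then the ordinary game on $G_\Gamma$ with
sources $\Src$, so in the notation of \cite{Rii26a} we have $W_m=W_m(G_\Gamma,\Src)$ and
$\alpha(\Gamma)=\gn(G_\Gamma,\Src)$. Theorem~\ref{thm:sandwich} and Corollary~\ref{cor:exponent} thus include the
unlabelled statements \cite[Proposition~6.1 and Corollary~6.3]{Rii26a}.
\end{remark}

\section{Applications and case studies}
\label{sec:applications}

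\subsection{A comparison on the same alphabet}

Deleting rows preserves \eqref{eq:fd}. This turns the loss in alphabet size into a constant factor. Related
comparisons between alphabets, for ordinary digraphs, appear in \cite{GR11}.

\begin{proposition}
\label{prop:constant}
With $\Gamma$ and $k$ as above, $(2k)^{-k}\,W_n\le S_n(\Gamma)\le W_n$ for every $n\ge k$.
\end{proposition}

\begin{proof}
Put $m:=\lfloor n/k\rfloor\ge n/(2k)$ and start from an $n$-table with $W_n$ rows. For each column in turn, choose
its $m$ most frequent entries (all of them, if there are fewer) and delete the rows with any other entry there.
Each step keeps at least a fraction $m/n$ of the rows, and the result is an $m$-table. Hence
$W_m\ge(m/n)^kW_n\ge(2k)^{-k}W_n$. Now apply Theorem~\ref{thm:sandwich}.
\end{proof}

\subsection{A system that forces disjoint ranges}

The proof of Lemma~\ref{lem:width} keeps all $k$ columns apart. Some systems leave almost no alternative.

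\begin{proposition}
For each $k\ge3$ there is a system $\Gamma$ whose normal form has $k$ variables and which has the following
property. If $d>0$ and $W_{\lfloor n/d\rfloor}\le S_n(\Gamma)$ for all large $n$, then $d\ge k-1$.
\end{proposition}

\begin{proof}
Put $v:=k-1$. With variables $x_1,\dots,x_v$, unary symbols $h_1,\dots,h_v$ and a constant $0$, take the equations
\[
  h_i(x_i)=x_i,\qquad h_i(x_j)=0\qquad(1\le i,j\le v,\ i\ne j).
\]
The equivalence relation generated by (i) is already closed, so $V=\{[x_1],\dots,[x_v],[0]\}$ has $k$ members. The
player who guesses the colour of $[x_i]$ can see it. If all other players name one fixed colour, then $m^v$
configurations win. Thus $W_m\ge m^v$.

Fix an interpretation on $n$ elements, and let $R_i$ be the set of values of $x_i$ on solutions. If
$b\in R_i\cap R_j$ with $i\ne j$, then $b=h_i^{\I}(b)=0^{\I}$. So $\sum_i|R_i|\le n+v-1$. There are at most
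$\prod_i|R_i|$ solutions, and the AM--GM inequality gives $S_n(\Gamma)\le((n+v-1)/v)^v$. The hypothesis now
implies $\lfloor n/d\rfloor\le(n+v-1)/v$ for all large $n$, whence $d\ge v$.
\end{proof}

\section{Conclusion and further directions}

The numbers $S_n(\Gamma)$ and $W_n$ both count solutions of $\Gamma$. The first limits all subterms together to
$n$ values, and the second limits each subterm to $n$ values. The sandwich compares these two budgets, and direct
powers supply the exponent.

The argument does not bound the speed at which $\log_nW_n$ approaches $\alpha(\Gamma)$, a question raised in
\cite{Rii26a}. By Proposition~\ref{prop:constant}, $\log_nW_n$ and $\log_nS_n(\Gamma)$ differ by $O(1/\log n)$ for
fixed $\Gamma$. To that accuracy the question can be studied on either side.

\end{document}
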